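\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode,hyperref,enumitem}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\KL}{\mathrm{D}_\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\unc}{\mathrm{unc}}

\title[A Sharp Threshold for Separable-Score Samplers]{A Sharp Threshold for Separable-Score Samplers\\ of Strongly Log-Concave Targets}
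\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Particle samplers can avoid density estimation in high dimensions by using only the scores of the one-dimensional marginals. We study the free energy obtained when a fraction $\theta\in(0,1]$ of the diffusion in Langevin dynamics is replaced by this separable score. The target is proportional to $\exp(-f-g)$, where $f$ is strongly convex and smooth with condition number at most $\kappa$, and $g$ is separable, convex and Lipschitz. The marginals of any minimizer form the best product approximation of the target in R\'enyi divergence of order $1/(1-\theta)$. We prove that the worst-case cost of computing them changes at $\theta\kappa=1$. If $\theta\kappa\le1$, a splitting particle algorithm with a maximum likelihood score computes them in polynomial time. The numbers of particles and iterations needed for a given Wasserstein error per coordinate do not depend on the dimension. If $\theta\kappa>1$, the same task is NP-hard for Bayesian Lasso posteriors, and it needs exponentially many gradient evaluations for general $f$. The bias changes at the same point. For $\theta\kappa<1$ it is controlled by the Frobenius norm of the off-diagonal Hessian, while for $\theta\kappa>1$ a rank-one interaction can inflate the marginal variances by a factor approaching $\theta\kappa$.
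\end{abstract}

\maketitle

\section{Introduction}

The Bayesian Lasso \cite{PC} and many related models lead to a target distribution
\[
\rho^*(x)=\frac1Z\exp(-V(x)),\qquad V=f+g,\qquad g(x)=\sum_{\ell=1}^d g_\ell(x_\ell),
\]
where $f$ is a negative log-likelihood and $g$ comes from a product prior, such as $g(x)=\lambda\|x\|_1$. In this paper $f$ is strongly convex and smooth with condition number at most $\kappa$, and each $g_\ell$ is convex and Lipschitz.

Noise-free samplers \cite{TOL} replace the Brownian motion in Langevin dynamics by the score of the current density. This score must be estimated from the particles, which is difficult when $d$ is large. Han, Osher and Li \cite[Proposition 2]{HOL} proposed to apply their kernel formula to the product of the empirical marginals, so that only one-dimensional scores are estimated. They present this separable kernel as a heuristic, use it in four of their five experiments, and leave finite-particle analysis open. The later convergence rates in \cite{TOLp,TOLa} concern the joint kernel and Gaussian laws in the infinite-particle limit.

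We ask what the separable score computes, and how much of the noise it can replace. For $\theta\in(0,1]$, consider
\begin{equation}\label{eq:sde}
dX_{t,\ell}=-\partial_\ell V(X_t)\,dt-\theta\,(\log\rho_{t,\ell})'(X_{t,\ell})\,dt+\sqrt{2(1-\theta)}\,dB_{t,\ell},
\end{equation}
where $\rho_{t,\ell}$ is the density of the coordinate $X_{t,\ell}$. At $\theta=0$ this is Langevin dynamics, and at $\theta=1$ it is the formal limit of the separable scheme of \cite{HOL}. The dynamics has a free energy. Its minimizers have the same marginals as the product density $q^\theta$ that minimizes the R\'enyi divergence
\[
R_\alpha(\rho^*\|q),\qquad \alpha=\frac1{1-\theta}\in(1,\infty].
\]
Thus $\theta=1$ selects the best product proposal for rejection sampling, and $\theta=1/2$ selects the product proposal whose importance weights have the least variance. Our main result is that the problem changes character at $\theta\kappa=1$, that is, at $\kappa=\alpha/(\alpha-1)$.

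\begin{itemize}[leftmargin=2em]
\item If $\theta\kappa<1$, a fully discrete system of $N$ particles with step size $h$ converges exponentially fast to the minimizer, up to a squared Wasserstein error $\mathcal O(h+N^{-4/5})$ per particle and coordinate. The constants do not depend on $d$ (Theorem \ref{thm:conv}). Hence $q^\theta$ can be computed in polynomial time, and this extends to $\theta\kappa=1$ (Corollary \ref{cor:poly}).
\item If $\theta\kappa>1$, computing $q^\theta$ to a fixed small error per coordinate is NP-hard for Bayesian Lasso posteriors. For general $f$ it needs $e^{cd}$ evaluations of $f$ and $\nabla f$ in the worst case (Theorem \ref{thm:hard}).
\item If $\theta\kappa<1$, the minimizer has vanishing bias per coordinate whenever the off-diagonal Hessian has squared Frobenius norm $o(d)$ (Theorem \ref{thm:bias}). If $\theta\kappa>1$, this fails for a Gaussian target with a rank-one interaction (Theorem \ref{thm:hard}).
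\end{itemize}
In particular, the noise-free choice $\theta=1$ lies above the threshold for every $\kappa>1$.

One iteration of our algorithm is
\[
y_i=x_i^k+\sqrt{2(1-\theta)h}\,\zeta_i^k,\qquad
x_i^{k+1}=\prox_g^{(1-\theta)h}\Big(y_i-h\nabla f(y_i)+h\theta\,\big(u_\ell'(y_{i,\ell})\big)_{\ell}\Big).
\]
Here the $\zeta^k_i$ are standard Gaussian, and $\exp(-g_\ell-u_\ell)$ is fitted to the $\ell$-th coordinates of the particles by maximum likelihood under a curvature constraint. Below the threshold, this constraint leaves the equilibrium unchanged and makes the energy of all $N$ particles jointly strongly convex. Above the threshold, the marginal entropies overcome the confinement in the softest directions. This creates exponentially many nearly optimal states, among which the $L_1$ term can encode a maximum cut.

R\'enyi divergences of order greater than one are used in variational inference to obtain approximations that cover the mass of the target \cite{Minka,LT,Dieng}. Geffner and Domke \cite{GD} showed that the standard unbiased gradient estimators for such objectives can have a signal-to-noise ratio that is exponentially small in $d$. Djolonga and Krause \cite{DK} solved the order $\infty$ problem for binary log-supermodular models. We know of no earlier polynomial-time guarantee or hardness result for $\alpha>1$ on the class of strongly log-concave targets. Sampling from $\rho^*$ itself takes polynomial time for every fixed $\kappa$ \cite{DMM}, and so does ordinary mean-field inference for smooth potentials \cite{JCP,DWZZ}. Above the threshold, the product approximation is therefore harder to compute than a sample from the target. For negative $\theta$, our free energy is the objective of Wu and Blei \cite{WB}. At $\theta=1$ it is a multimarginal transport problem with penalized marginals, and other multimarginal costs were shown to be hard in \cite{AB}. Our reduction uses mean-field blocks, as do the reductions for Ising models in \cite{GKK,GSV}, but our targets are log-concave.

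Two limits on the scope should be noted. The passage from the scheme of \cite{HOL} to \eqref{eq:sde} is formal and is not used in any proof. Our convergence theorem concerns the maximum likelihood score, and does not cover the softmax kernel of \cite{HOL}.

Section \ref{sec:algo} identifies the minimizers and derives the algorithm. Section \ref{sec:analysis} states the results on both sides of the threshold, and Section \ref{sec:disc} discusses open questions. The proofs are in the appendices.

\section{Separable Scores and Splitting Methods for Sampling}\label{sec:algo}

We absorb the inverse temperature into $V$ and assume the following throughout.
\begin{enumerate}[label=A.\arabic*:]
\item The function $f$ is $m$-strongly convex with $m>0$, and $\nabla f$ is $L$-Lipschitz.
\item Each $g_\ell:\R\to\R$ is convex and $\lambda$-Lipschitz.
\end{enumerate}
We write $|\cdot|$ for the Euclidean norm, $t_\pm=\max\{\pm t,0\}$, and
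\[
\alpha=\frac1{1-\theta},\qquad \mu=m-\theta L,\qquad \Lambda=\lambda+\frac{L}{\sqrt m}.
\]
Note that $\mu>0$ forces $\theta<1$. For $\rho\in\mathcal P_2(\R^d)$, let $\rho_\ell$ be its $\ell$-th marginal and let $\cH(\rho)=\int\rho\log\rho$, with the value $+\infty$ if $\rho$ has no density. The R\'enyi divergences are
\[
R_\alpha(\rho^*\|q)=\frac1{\alpha-1}\log\int(\rho^*)^\alpha q^{1-\alpha}\,dx,\qquad
R_\infty(\rho^*\|q)=\log\operatorname*{ess\,sup}\frac{\rho^*}{q}.
\]

\subsection{The separable score and its free energy}

The auxiliary point cloud in \cite[Proposition 2]{HOL} is the product of the empirical marginals. Since $g$ is separable, the regularized Wasserstein proximal of this cloud is again a product. Its score in the $\ell$-th direction therefore depends only on the $\ell$-th marginal. Letting $N\to\infty$ and $h\to0$ formally gives \eqref{eq:sde} with $\theta=1$. For general $\theta$, equation \eqref{eq:sde} is formally the Wasserstein gradient flow of
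\begin{equation}\label{eq:F}
\cF_\theta(\rho)=\int V\,d\rho+\theta\sum_{\ell=1}^d\cH(\rho_\ell)+(1-\theta)\cH(\rho).
\end{equation}
Terms with the factor $1-\theta$ are omitted when $\theta=1$. We take \eqref{eq:F} as our starting point.

\begin{prop}\label{prop:dual}
Let $\theta\in(0,1]$. The functional $\cF_\theta$ attains its minimum $F$ on $\mathcal P_2(\R^d)$, and all minimizers have the same marginals. Let $q^\theta$ be their product.
\begin{enumerate}
\item The density $q^\theta$ is the unique minimizer of $R_\alpha(\rho^*\|q)$ over product densities, and $F=-\log Z-\theta R_\alpha(\rho^*\|q^\theta)$.
\item For every $\rho\in\mathcal P_2(\R^d)$, we have $\cF_\theta(\rho)\ge F+\theta\sum_\ell\KL(\rho_\ell\|q^\theta_\ell)$.
\item If $\theta<1$, the only minimizer is $\rho^\theta\propto(\rho^*)^\alpha(q^\theta)^{1-\alpha}$.
\item For every $x^0\in\R^d$ and $p\in\partial V(x^0)$, we have $\int|x-x^0|^2q^\theta\,dx\le 6d/m+4|p|^2/m^2$.
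\end{enumerate}
\end{prop}

Dualities of this kind are known in information theory; see \cite{LP} for finite alphabets and \cite{LCCV} for $\alpha=\infty$. The marginal matching condition implicit in (3) appears in \cite{Minka}. Appendix \ref{app:A} gives a proof in our setting.

\subsection{Derivation of the algorithm}

The obstacle to analyzing \eqref{eq:sde} is that the marginal entropies are not displacement convex as functions of the joint law. We remove it by restricting the shape of the estimated marginals. Let $\cU$ be the set of $m$-strongly convex functions $u:\R\to\R$ with $L$-Lipschitz derivative, and define
\[
\cQ_\ell=\Big\{\frac{e^{-g_\ell-u}}{\int e^{-g_\ell-u}}:u\in\cU\Big\},\qquad
\cQ=\{q_1\otimes\cdots\otimes q_d:q_\ell\in\cQ_\ell\}.
\]
Below the threshold, this class contains the equilibrium marginals.

\begin{lemma}\label{lem:shape}
If $\mu>0$, then $q_\ell^\theta\propto\exp(-g_\ell-u^\theta_\ell)$ with $u_\ell^\theta\in\cU$ and
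\[
(u_\ell^\theta)'(s)=\E_{\rho^\theta}[\partial_\ell f(X)\mid X_\ell=s].
\]
In particular, $q^\theta$ is $m$-strongly log-concave and $\rho^\theta$ is $\alpha\mu$-strongly log-concave.
\end{lemma}

We therefore estimate each marginal within $\cQ_\ell$. For data $s_1,\dots,s_N\in\R$ with mean $\bar s$, let
\[
\cL_\ell(s_1,\dots,s_N)=\sup_{p\in\cQ_\ell}\sum_{i=1}^N\log p(s_i).
\]
We call $u\in\cU$ a \emph{$\delta$-fit} if $|u'(\bar s)|\le\Lambda$ and the density $p\propto e^{-g_\ell-u}$ satisfies $\sum_i\log p(s_i)\ge\cL_\ell-N\delta$. For earlier uses of fitted scores in particle flows, see \cite{MRO}.

\begin{lemma}\label{lem:fit}
The function $\cL_\ell$ is bounded above. For every $\delta>0$, a $\delta$-fit exists and can be computed in time polynomial in $N$, $1/\delta$, $L/m$, $\lambda/\sqrt m$ and $\sqrt m\max_i|s_i-\bar s|$.
\end{lemma}

With this estimator, the particles $\bx=(x_1,\dots,x_N)$ move in the energy
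\begin{equation}\label{eq:E}
\cE(\bx)=\sup_{q\in\cQ}\cE_q(\bx),\qquad \cE_q(\bx)=\sum_{i=1}^N\big(V+\theta\log q\big)(x_i).
\end{equation}
Up to a constant, $V+\theta\log q=f-\theta\sum_\ell u_\ell+(1-\theta)g$. So each $\cE_q$ is $\mu$-strongly convex, and hence so is $\cE$, for every $N$ and $d$.

\subsection{Algorithm}

We treat $f$ and the fitted score explicitly, and treat $g$ by the proximal map $\prox_g^t(x)=\arg\min_y\{g(y)+|x-y|^2/(2t)\}$. For the Laplace prior, this map is the shrinkage operator. The starting point below can be found by gradient descent, and we regard it as given.

\begin{algorithm}[H]
\caption{Splitting algorithm with a separable maximum likelihood score}\label{alg}
\begin{algorithmic}[1]
\Require Step size $h$, a point $x^0$ with $|\nabla f(x^0)|^2\le md$, and particles $x^0_i=x^0$ for $i=1,\dots,N$.
\For{$k=0,1,2,\dots$}
\State \textbf{Step 1:} Set $y_i=x_i^k+\sqrt{2(1-\theta)h}\,\zeta_i^k$ with independent $\zeta_i^k\sim\mathcal N(0,I_d)$.
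\State \textbf{Step 2:} For each $\ell$, compute an $h\Lambda^2$-fit $u_\ell$ to $y_{1,\ell},\dots,y_{N,\ell}$.
\State \textbf{Step 3:} Set $x_i^{k+1}=\prox_g^{(1-\theta)h}\big(y_i-h\nabla f(y_i)+h\theta\,(u_\ell'(y_{i,\ell}))_{\ell}\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

The upper and lower bounds concern the same task. A randomized algorithm \emph{computes the marginals to accuracy $\varepsilon$} if it outputs finitely supported probability measures $\hat q_1,\dots,\hat q_d$ such that, with probability at least $2/3$,
\[
\frac md\sum_{\ell=1}^dW_2^2(\hat q_\ell,q_\ell^\theta)\le\varepsilon^2.
\]
In the upper bounds, time counts arithmetic operations, Gaussian draws, and evaluations of $\nabla f$, $g_\ell$ and $\prox_g$.

\subsection{Convergence below the threshold}\label{sec:below}

\begin{theorem}\label{thm:conv}
Assume A.1, A.2 and $\mu=m-\theta L>0$. Let $N\ge2$ and $0<h\le\mu/(32L^2)$. For every $k\ge0$, the particles of Algorithm \ref{alg} satisfy
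\begin{equation}\label{eq:conv}
\frac1{Nd}W_2^2\big(\Law(\bx^k),(\rho^\theta)^{\otimes N}\big)\le
C\left(\frac{\Lambda^2}{\mu^2}e^{-\mu hk/4}+\frac{L^2\Lambda^2}{\mu^3}h+\frac{N^{-4/5}}{\mu}\right),
\end{equation}
where $C$ is a universal constant. The same bound holds for $d^{-1}\sum_\ell\E W_2^2(\hat q_\ell,q_\ell^\theta)$, where $\hat q_\ell=N^{-1}\sum_i\delta_{x^k_{i,\ell}}$.
\end{theorem}

The exponent $4/5$ comes from one-dimensional log-concave density estimation, although \eqref{eq:conv} concerns the joint law of all coordinates. Adding a small quadratic term to $f$ also covers the critical case.

\begin{corollary}\label{cor:poly}
Fix $\kappa>1$ and $0<\theta\le1/\kappa$. For targets satisfying A.1 and A.2 with $L/m\le\kappa$, the marginals can be computed to accuracy $\varepsilon$ in time polynomial in $d$, $1/\varepsilon$ and $\lambda/\sqrt m$. The numbers of particles and iterations do not depend on $d$.
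\end{corollary}

We next compare the equilibrium with the target. Define
\[
J^2=\operatorname*{ess\,sup}_x\sum_{k\ne\ell}\big(\partial_k\partial_\ell f(x)\big)^2.
\]

\begin{theorem}\label{thm:bias}
Assume A.1, A.2 and $\mu>0$. Then
\[
W_2^2(\rho^\theta,\rho^*)\le\frac{\theta J^2}{(1-\theta)m^2\mu}.
\]
\end{theorem}

For fixed $m$, $L$ and $\theta$, the bias per coordinate therefore vanishes when $J^2=o(d)$. The same condition justifies ordinary mean-field approximation in \cite{LMY}, whose argument we adapt. The proofs are in Appendix \ref{app:B}.

\subsection{Lower bounds above the threshold}\label{sec:above}

\begin{theorem}\label{thm:hard}
Fix $\theta\in(0,1]$ and $\kappa>1/\theta$. There are constants $\varepsilon_0,c,C>0$, depending only on $\theta$ and $\kappa$, such that the following hold within the class of targets satisfying A.1 and A.2 with $L/m\le\kappa$.
\begin{enumerate}
\item For every $d\ge2$, there is a Gaussian target with $J\le1$ and marginals $\mathcal N(0,1+(\kappa-1)/d)$ for which
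\[
\frac1d\sum_{\ell}W_2^2\big(q^\theta_\ell,\mathcal N(0,\theta\kappa)\big)\le\frac{C\log d}{d}.
\]
\item Let $g=0$. For infinitely many $d$, every algorithm that accesses $f$ through values and gradients and computes the marginals to accuracy $\varepsilon_0$ makes at least $e^{cd}$ evaluations in the worst case.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm computes the marginals to accuracy $\varepsilon_0$ for the Bayesian Lasso potentials
\[
V(x)=\tfrac12x^TQx-b\cdot x+\lambda\|x\|_1,\qquad mI\preceq Q\preceq LI,
\]
with rational data. This holds even if $\lambda$, the entries of $Q$ and $b$, and the number of nonzero entries in each row of $Q$ are bounded by $C$.
\end{enumerate}
\end{theorem}

All three parts rest on one Gaussian computation. Split $x\in\R^{nK}$ into $n$ blocks of size $K\ge2$, and let $s=s(x)\in\R^n$ be the vector of block averages. For $0<a<\theta$, set
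\[
f_a(x)=\frac12|x|^2-\frac{(1-a)K}{2}|s|^2,\qquad \gamma_a=\mathcal N(0,\theta/a),\qquad \sigma^2=\frac{1-\theta}{1-a}.
\]
The Hessian of $f_a$ has eigenvalues $a$ and $1$, and $\sigma^2<1<\theta/a$. For $\omega\in\{-1,1\}^n$, let $\nu_{a,\omega}$ be the law of
\[
x_{j,i}=\omega_jG+\sigma\zeta_{j,i},\qquad 1\le j\le n,\quad 1\le i\le K,
\]
where $G\sim\mathcal N(0,\theta/a-\sigma^2)$ and the $\zeta_{j,i}\sim\mathcal N(0,1)$ are independent. Let $\cF^a$ denote \eqref{eq:F} with $V=f_a$, and put
\[
c_a=-\frac\theta2\log\frac{2\pi\theta}{a}-\frac{1-\theta}2\log(2\pi\sigma^2).
\]
For large $K$, the next lemma shows that every $\nu_{a,\omega}$ is nearly optimal.

\begin{lemma}\label{lem:cond}
We have $\cF^a(\nu_{a,\omega})\le nKc_a$ for every $\omega$. If $\int|x|^2d\rho\le MnK$, then
\[
\cF^a(\rho)\ge nKc_a+\theta\sum_\ell\KL(\rho_\ell\|\gamma_a)-Cn\log K,
\]
where $C$ depends only on $\theta$, $a$ and $M$.
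\end{lemma}

A perturbation of $f_a$ with a small Hessian can change the energy by order $K$ per block. This exceeds the error $\log K$, so the perturbation decides which sign patterns are favored. The details are in Appendix \ref{app:C}.

\section{Discussions}\label{sec:disc}

Under A.1 and A.2, the separable score can replace any fraction $\theta<1/\kappa$ of the diffusion with a number of particles that does not depend on the dimension. For $\theta>1/\kappa$, no polynomial-time choice of kernel, step size or particle number reaches the minimizing marginals on all Bayesian Lasso posteriors with condition number at most $\kappa$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The lower bounds are worst-case statements about minimizers. A noise-free iteration may stop at another stationary state, and we do not describe those states. It also remains open whether the softmax kernel of \cite{HOL} satisfies a bound like \eqref{eq:conv} below the threshold, and how the threshold changes for nonseparable priors such as total variation.

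\appendix

\section{Derivation in Section \ref{sec:algo}}\label{app:A}

We use the following standard facts \cite{BGL}. If $\nu$ is $c$-strongly log-concave, then
\begin{equation}\label{eq:std}
\Var_\nu\varphi\le\frac1c\int|\nabla\varphi|^2d\nu,\qquad
\frac c2W_2^2(\rho,\nu)\le\KL(\rho\|\nu)\le\frac1{2c}\int\Big|\nabla\log\frac\rho\nu\Big|^2d\rho.
\end{equation}
These are the Poincar\'e, Talagrand and log-Sobolev inequalities. If $\cH(\rho)<\infty$, the total correlation $\TC(\rho)=\cH(\rho)-\sum_\ell\cH(\rho_\ell)$ is finite and nonnegative. For every product density $q$, we then have
\begin{equation}\label{eq:TC}
\cF_\theta(\rho)+\log Z=\KL(\rho\|\rho^*)-\theta\TC(\rho),\qquad
\KL(\rho\|q)=\TC(\rho)+\sum_\ell\KL(\rho_\ell\|q_\ell).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
\textbf{Step 1: weak duality.} Let $q$ be a product density with $R=R_\alpha(\rho^*\|q)<\infty$. For $\theta<1$, let $\rho^{[q]}\propto(\rho^*)^\alpha q^{1-\alpha}$ be normalized to have mass one. We claim that whenever $\cF_\theta(\rho)<\infty$,
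\begin{equation}\label{eq:weak}
\cF_\theta(\rho)+\log Z+\theta R\ge\theta\sum_\ell\KL(\rho_\ell\|q_\ell)+(1-\theta)\KL(\rho\|\rho^{[q]}),
\end{equation}
with equality if $\theta<1$. For $\theta<1$, this follows from \eqref{eq:TC} and the identity
\[
\log\rho^*=\theta\log q+(1-\theta)\log\rho^{[q]}+\theta R.
\]
For $\theta=1$ and $\cH(\rho)<\infty$, it follows from \eqref{eq:TC} and $\rho^*\le e^Rq$. For $\theta=1$ and general $\rho$, apply this case to $\rho*\mathcal N(0,tI)$ and let $t\downarrow0$. The integral of $V$ converges, convolution does not increase $\cH(\rho_\ell)$, and $\KL$ is weakly lower semicontinuous.

\textbf{Step 2: existence.} With $\gamma=\mathcal N(0,2/m)$, the functional $\cF_\theta(\rho)$ equals a constant plus
\[
\int\Big(V-\frac m4|x|^2\Big)d\rho+\theta\sum_\ell\KL(\rho_\ell\|\gamma)+(1-\theta)\KL(\rho\|\gamma^{\otimes d}).
\]
It is weakly lower semicontinuous, and second moments are bounded on its sublevel sets. So it has a minimizer $\bar\rho$. Let $\bar q$ be the product of the marginals of $\bar\rho$.

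\textbf{Step 3: strong duality.} Let $\rho$ be a bounded density with compact support, and put $\rho^t=(1-t)\bar\rho+t\rho$ for $0<t<1$. Gibbs' inequality gives $\int\bar q_\ell\log\rho^t_\ell\le\cH(\bar q_\ell)$, so
\[
\cH(\rho^t_\ell)\le(1-t)\cH(\bar q_\ell)+t\int\rho_\ell\log(\bar q_\ell+t\rho_\ell).
\]
Insert this in $F\le\cF_\theta(\rho^t)$ and use convexity for the joint entropy. After subtracting $(1-t)F$ and dividing by $t$, monotone convergence as $t\downarrow0$ yields
\begin{equation}\label{eq:strong}
F\le\int(V+\theta\log\bar q)\rho\,dx+(1-\theta)\cH(\rho).
\end{equation}
In particular, $\bar q>0$ almost everywhere. If $\theta=1$, then \eqref{eq:strong} gives $V+\log\bar q\ge F$ almost everywhere. If $\theta<1$, take $\rho\propto e^{-\alpha V}\bar q^{1-\alpha}$ on the set $\{|x|\le r,\ 1/r\le\bar q\le r\}$ and let $r\to\infty$. In both cases,
\[
F\le-\log Z-\theta R_\alpha(\rho^*\|\bar q).
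\]
By \eqref{eq:weak}, this is an equality. Taking $q=\bar q$ in \eqref{eq:weak} now proves (2), (3) and the uniqueness of the marginals. Taking $\rho=\bar\rho$ gives $R_\alpha(\rho^*\|q)\ge R_\alpha(\rho^*\|\bar q)+\KL(\bar q\|q)$, which proves (1).

\textbf{Step 4: second moment.} Let $X\sim\bar\rho$. Comparing $\bar\rho$ with the law of $(X+x^0)/2$ gives $\E V(X)\le\E V((X+x^0)/2)+d\log2$. By convexity, $\E V(X)-V(x^0)\le2d\log2$. Strong convexity gives $V(X)-V(x^0)\ge\frac m4|X-x^0|^2-|p|^2/m$, and (4) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
For $q\in\cQ$, we have
\begin{equation}\label{eq:escort}
(\rho^*)^\alpha q^{1-\alpha}\propto\exp\Big(-\alpha\Big(f-\theta\sum_\ell u_\ell\Big)-g\Big).
\end{equation}
This function is $\alpha\mu$-strongly log-concave, so $R_\alpha(\rho^*\|q)<\infty$. Take a minimizing sequence for $R_\alpha(\rho^*\|\cdot)$ in $\cQ$, normalized by $u_\ell(0)=0$. If $|u_\ell'(0)|\to\infty$ along a subsequence, then comparing $[-1,1]$ with $[1,3]$ or $[-3,-1]$ shows that $q_\ell([-1,1])\to0$. By H\"older's inequality, this forces $R_\alpha\to\infty$. So the slopes $u_\ell'(0)$ are bounded, and the Arzel\`a--Ascoli theorem and Fatou's lemma give a minimizer $q\in\cQ$.

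Fix $\ell$, write $x=(s,y)$ with $s=x_\ell$, and define
\[
\hat u(s)=-\frac1\alpha\log\int\exp\Big(-\alpha f(s,y)+\sum_{k\ne\ell}\big[(\alpha-1)u_k(y_k)-g_k(y_k)\big]\Big)dy.
\]
Since $\alpha m>(\alpha-1)L$, the exponent plus $\alpha ms^2/2$ is jointly concave. By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave, so $\hat u-ms^2/2$ is convex. For each $y$, the exponent plus $\alpha Ls^2/2$ is convex in $s$. By H\"older's inequality, $Ls^2/2-\hat u$ is convex. Hence $\hat u\in\cU$.

Let $\hat q\propto e^{-g_\ell-\hat u}$, which belongs to $\cQ_\ell$. Integrating $(\rho^*)^\alpha q^{1-\alpha}$ over $y$ gives $\hat q^{\,\alpha}q_\ell^{1-\alpha}$ times a constant that does not depend on $q_\ell$. Now $\int\hat q^{\,\alpha}q_\ell^{1-\alpha}\ge1$, with equality only if $q_\ell=\hat q$. Minimality therefore gives $q_\ell=\hat q$, and the $\ell$-th marginal of $\rho^{[q]}$ is $q_\ell$.

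This holds for every $\ell$, so the right side of \eqref{eq:weak} vanishes at $\rho=\rho^{[q]}$. Thus $\rho^{[q]}=\rho^\theta$ and $q=q^\theta$. Differentiating $\hat u$ gives the stated formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
If $s_0$ is the mode of $p\in\cQ_\ell$, then $p(s)\ge p(s_0)\exp(-2\lambda|s-s_0|-L(s-s_0)^2/2)$. So the densities in $\cQ_\ell$ are uniformly bounded, and $\cL_\ell$ is bounded above.

The class $\cU$ is closed under adding linear functions. Maximizing the likelihood over the added slope makes the mean of $p$ equal to $\bar s$. Since $\int(u'+g_\ell')p=0$ and $p$ has variance at most $1/m$, we then have $|u'(\bar s)|\le\Lambda$. So this constraint does not change the supremum, and $\delta$-fits exist.

Let $r=m^{-1/2}+\max_i|s_i-\bar s|$. Take a uniform grid on $[\bar s-r,\bar s+r]$ that contains $\bar s$ and has mesh $\Delta\le\delta/(4Lr)$. Given $u\in\cU$, let $\tilde u'$ interpolate $u'$ linearly on the grid and have slope $L$ outside it, with $\tilde u(\bar s)=u(\bar s)$. Then $\tilde u\in\cU$, $|\tilde u-u|\le L\Delta r$ on the interval, and $\tilde u\ge u-L\Delta r$ everywhere. Replacing $u$ by $\tilde u$ therefore lowers the log-likelihood by at most $N\delta/2$.

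These splines are parametrized by $\tilde u'(\bar s)\in[-\Lambda,\Lambda]$ and by $2r/\Delta$ curvatures in $[m,L]$. The log-likelihood is concave on this box, and its gradient is polynomially bounded and can be evaluated by one-dimensional quadrature. Projected gradient ascent maximizes it to within $N\delta/2$ in the stated time.
\end{proof}

\section{Postponed Proof in Section \ref{sec:below}}\label{app:B}

We use three published results. In the first two, $N\ge2$, the points $S_1,\dots,S_N$ are independent samples from a log-concave density $p_0$ on $\R$, and $C$ is universal.
\begin{enumerate}[label=(\roman*)]
\item We have $\E\sup_p\sum_i\log\big(p(S_i)/p_0(S_i)\big)\le CN^{1/5}$, where $p$ ranges over all upper semicontinuous log-concave densities. This is the risk bound of Kim and Samworth \cite{KS}, in the form stated in \cite[Section 1]{KGS}.
\item We have $\E W_2^2(N^{-1}\sum_i\delta_{S_i},p_0)\le C\Var(S_1)(\log N)/N$ \cite[Chapter 6]{BL}.
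\item If $\nu,P\in\mathcal P_2$, $\cH(P)<\infty$ and $\nu'=\nu*\mathcal N(0,2tI)$ with $t>0$, then $W_2^2(\nu',P)\le W_2^2(\nu,P)+2t(\cH(P)-\cH(\nu'))$ \cite[Lemma 5]{DMM}.
\end{enumerate}
Step 1 below is in the spirit of Nitanda's argument for mean-field Langevin dynamics \cite{Nit}. Steps 3 and 4 follow the method of \cite{DMM}.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Translate so that $x^0=0$, and put $D=Nd$. Note that $\mu\le m\le\Lambda^2$. The energy $\cE$ in \eqref{eq:E} is $\mu$-strongly convex and, by Lemma \ref{lem:fit}, has at most quadratic growth. Let $P\propto e^{-\alpha\cE}$ be its Gibbs measure on $\R^D$.

\textbf{Step 1: the finite-particle error.} By Lemma \ref{lem:shape}, $q^\theta\in\cQ$. Hence
\[
T(\bx):=\sum_\ell\Big[\cL_\ell(x_{1,\ell},\dots,x_{N,\ell})-\sum_i\log q_\ell^\theta(x_{i,\ell})\Big]\ge0,\qquad \cE=\cE_{q^\theta}+\theta T.
\]
By Proposition \ref{prop:dual}(3), $P_0:=(\rho^\theta)^{\otimes N}\propto\exp(-\alpha\cE_{q^\theta})$. Jensen's inequality gives
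\[
\frac{dP}{dP_0}=\frac{e^{-\alpha\theta T}}{\E_{P_0}e^{-\alpha\theta T}}\le\exp(\alpha\theta\,\E_{P_0}T).
\]
Under $P_0$, the $\ell$-th coordinates of the particles are independent samples from $q_\ell^\theta$. Every member of $\cQ_\ell$ is log-concave, so (i) gives $\E_{P_0}T\le CdN^{1/5}$. Since $P_0$ is $\alpha\mu$-strongly log-concave, \eqref{eq:std} yields
\begin{equation}\label{eq:chaos}
W_2^2(P,P_0)\le\frac{2}{\alpha\mu}\KL(P\|P_0)\le\frac{CD}{\mu}N^{-4/5}.
\end{equation}

\textbf{Step 2: growth of the drift.} Let $u_\ell$ be fits to a configuration $\by$, with any tolerance. Then $|u_\ell'(y_{i,\ell})|\le\Lambda+L|y_{i,\ell}-\bar y_\ell|$, and subtracting the means does not increase the Euclidean norm. So for any $p\in[-\lambda,\lambda]^D$, the vector with entries
\begin{equation}\label{eq:xi}
\xi_{i,\ell}=\partial_\ell f(y_i)-\theta u_\ell'(y_{i,\ell})+(1-\theta)p_{i,\ell}
\quad\text{satisfies}\quad|\xi|\le3\Lambda\sqrt D+2L|\by|.
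\end{equation}
Taking $\by=0$ and letting the tolerance tend to zero gives
\[
\cE(\bz)\ge\cE(0)-3\Lambda\sqrt D|\bz|+\tfrac\mu2|\bz|^2.
\]
The minimizer $\bz_*$ of $\cE$ also satisfies $\cE(0)\ge\cE(\bz_*)+\frac\mu2|\bz_*|^2$, so $|\bz_*|\le3\Lambda\sqrt D/\mu$. Integration by parts gives $\E_P|\bz-\bz_*|^2\le D/(\alpha\mu)$. Therefore
\begin{equation}\label{eq:mom}
(\E_P|\bz|^2)^{1/2}\le4\Lambda\sqrt D/\mu.
\end{equation}

\textbf{Step 3: one deterministic step.} Let $\by$ be the configuration after adding noise, and let $q\in\cQ$ be the fitted density. Then $\bx^{k+1}=\by-h\xi$, where $\xi$ is as in \eqref{eq:xi} and $p$ is a subgradient at $\bx^{k+1}$ of $\mathbf g(\bx)=\sum_ig(x_i)$. Since $\mathbf g$ is $\lambda\sqrt D$-Lipschitz,
\[
\mathbf g(\bz)\ge\mathbf g(\by)+p\cdot(\bz-\by)-2\lambda\sqrt D\,h|\xi|\qquad\text{for all }\bz.
\]
We also have $\cE(\bz)\ge\cE_q(\bz)$ and $\cE_q(\by)\ge\cE(\by)-Dh\Lambda^2$. Strong convexity of $f-\theta\sum_\ell u_\ell$ now gives
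\[
\cE(\bz)\ge\cE(\by)+\xi\cdot(\bz-\by)+\tfrac\mu2|\bz-\by|^2-2\lambda\sqrt D\,h|\xi|-Dh\Lambda^2.
\]
Expanding the square, we obtain
\begin{equation}\label{eq:step}
|\bx^{k+1}-\bz|^2\le(1-\mu h)|\by-\bz|^2+2h\big(\cE(\bz)-\cE(\by)\big)+h^2\big(2|\xi|^2+6D\Lambda^2\big).
\end{equation}

\textbf{Step 4: the recursion.} Put $w_k=W_2(\Law(\bx^k),P)$, $W=W_2(\Law(\by),P)$ and $A=DL^2\Lambda^2/\mu^2$. By \eqref{eq:xi} and \eqref{eq:mom}, $(\E|\xi|^2)^{1/2}\le11\sqrt A+2LW$. Hence $2\E|\xi|^2+6D\Lambda^2\le490A+16L^2W^2$. Couple $\bz\sim P$ optimally with $\by$ in \eqref{eq:step}. Since $16L^2h\le\mu/2$,
\[
w_{k+1}^2\le W^2-\tfrac{\mu h}2W^2+2h\,\E\big[\cE(\bz)-\cE(\by)\big]+490h^2A.
\]
Bound the first $W^2$ by (iii) with $t=(1-\theta)h$. The energy and entropy terms then have a nonpositive sum, because $P$ minimizes $\nu\mapsto\int\cE\,d\nu+(1-\theta)\cH(\nu)$. Moreover $w_k\le W+\sqrt{2hD}$, so $W^2\ge w_k^2/2-2hD$. Thus
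\[
w_{k+1}^2\le(1-\mu h/4)\,w_k^2+491h^2A.
\]
By \eqref{eq:mom}, $w_0^2\le16D\Lambda^2/\mu^2$. Iterating and using \eqref{eq:chaos} proves \eqref{eq:conv}.

Finally, couple $\bx^k$ optimally with $\bz\sim P_0$. The squared Wasserstein distances between their empirical marginals sum to at most $|\bx^k-\bz|^2/N$. The last assertion follows from (ii), since each $q^\theta_\ell$ has variance at most $1/m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Add $\frac\tau2|x-x^0|^2$ to $f$, and let $q^{\theta,\tau}$ be the corresponding product density. The new value of $\mu$ is at least $(1-\theta)\tau>0$, and the new minimum is at least $F$. Apply Proposition \ref{prop:dual}(2) for the new potential at $\rho^\theta$. Together with Lemma \ref{lem:shape}, \eqref{eq:std} and Proposition \ref{prop:dual}(4), this gives
\[
mW_2^2(q^\theta,q^{\theta,\tau})\le2\KL(q^\theta\|q^{\theta,\tau})\le\frac\tau\theta\int|x-x^0|^2d\rho^\theta\le\frac{\tau d}{\theta m}\Big(6+4\big(1+\lambda/\sqrt m\big)^2\Big).
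\]
Choose $\tau$ so that the right side equals $\varepsilon^2d/4$. Then apply Theorem \ref{thm:conv} to the new potential. By Markov's inequality, polynomial values of $N$, $k$ and $1/(mh)$, independent of $d$, give accuracy $\varepsilon$ with probability at least $5/6$.

The configurations have polynomially bounded second moments. So with probability at least $5/6$ they all stay within a polynomial radius, and we stop the algorithm if they do not. Lemma \ref{lem:fit} then bounds the cost of every fit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
By \eqref{eq:escort}, $\log(\rho^\theta/q^\theta)=-\alpha(f-\sum_\ell u^\theta_\ell)$ up to a constant. Apply the log-Sobolev inequality for $q^\theta$, then Lemma \ref{lem:shape}, and then the Poincar\'e inequality for the conditional laws of $\rho^\theta$. This gives
\[
\TC(\rho^\theta)=\KL(\rho^\theta\|q^\theta)\le\frac{\alpha^2}{2m}\sum_\ell\E\Var(\partial_\ell f\mid X_\ell)\le\frac{\alpha J^2}{2m\mu}.
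\]
Since $\cF_\theta(\rho^\theta)\le\cF_\theta(\rho^*)$, equation \eqref{eq:TC} gives $\KL(\rho^\theta\|\rho^*)\le\theta\TC(\rho^\theta)$. Talagrand's inequality for $\rho^*$ completes the proof.
\end{proof}

\section{Postponed Proof in Section \ref{sec:above}}\label{app:C}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
Let $x^\perp$ be $x$ with its block averages subtracted. Then $|x|^2=|x^\perp|^2+K|s|^2$ and $f_a=\frac a2|x|^2+\frac{1-a}2|x^\perp|^2$. Hence
\begin{equation}\label{eq:Fa}
\cF^a(\rho)=\theta\sum_\ell\KL(\rho_\ell\|\gamma_a)-\frac{\theta nK}2\log\frac{2\pi\theta}a+\frac{1-a}2\E_\rho|x^\perp|^2+(1-\theta)\cH(\rho).
\end{equation}
Every marginal of $\nu_{a,\omega}$ equals $\gamma_a$. If $\theta=1$, then $x^\perp=0$ under $\nu_{a,\omega}$, and both claims follow.

Let $\theta<1$. Under $\nu_{a,\omega}$ we have $\E|x^\perp|^2\le nK\sigma^2$, and conditioning on $G$ gives $\cH(\nu_{a,\omega})\le-\frac{nK}2\log(2\pi e\sigma^2)$. This proves the upper bound. For the lower bound, use $\cH(\rho)\ge\int\log p\,d\rho$ for the Gaussian density $p$ given by
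\[
-\log p=\frac{|x^\perp|^2}{2\sigma^2}+\frac{|s|^2}2+\frac{nK}2\log(2\pi\sigma^2)+\frac n2\log\frac K{\sigma^2}.
\]
The terms containing $x^\perp$ cancel in \eqref{eq:Fa}, and $\E_\rho|s|^2\le Mn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard} part (1)]
For $V=f_a$, Proposition \ref{prop:dual}(4) shows that a minimizer satisfies the moment condition of Lemma \ref{lem:cond} with $M=6/a$. The two bounds in that lemma give $\theta\sum_\ell\KL(q_\ell^\theta\|\gamma_a)\le Cn\log K$. By Talagrand's inequality,
\begin{equation}\label{eq:close}
\frac1{nK}\sum_\ell W_2^2(q^\theta_\ell,\gamma_a)\le\frac{C\log K}K.
\end{equation}
Take $a=1/\kappa$, $n=1$ and $K=d$. The target has covariance $I+(\kappa-1)\mathbf 1\mathbf 1^T/d$, and the off-diagonal entries of $\nabla^2f_a$ equal $-(1-a)/d$.
\end{proof}

For the remaining parts, fix rational numbers $a\in(1/\kappa,\theta)$, $m\in(0,a)$ and $L>1$ with $L/m\le\kappa$. We will use that the linear map $x\mapsto\sqrt K\,s(x)$ has norm one.

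\begin{proof}[Proof of Theorem \ref{thm:hard} part (2)]
Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. For $0<a'<a$, define
\[
\psi_\omega(s)=|s|^2\chi\Big(\frac{(s\cdot\omega)^2}{n|s|^2}\Big),\qquad \psi_\omega(0)=0,\qquad
f^\omega(x)=f_a(x)-\frac{a-a'}2K\psi_\omega(s).
\]
The argument of $\chi$ has gradient and Hessian of norms at most $C/|s|$ and $C/|s|^2$, with $C$ universal. So $\nabla\psi_\omega$ has a universal Lipschitz constant. Fix $a'$ so close to $a$ that every $f^\omega$ satisfies A.1, for all $n$ and $K$. Each $f^\omega$ is minimized at $0$.

If $\chi\ne1$ in the definition of $\psi_\omega(s)$, then $|s|^2\le2\dist(s,\R\omega)^2$. Therefore
\[
0\le f^\omega-f_{a'}\le K\dist(s,\R\omega)^2.
\]
The right side has expectation at most $n$ under $\nu_{a',\omega}$. So the minimum free energy for $V=f^\omega$ is at most $nKc_{a'}+n$. Since $f^\omega\ge f_{a'}$, the lower bound of Lemma \ref{lem:cond} applies with $a'$. Thus the marginals for $f^\omega$ satisfy \eqref{eq:close} with $\gamma_{a'}$ in place of $\gamma_a$.

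Because $\gamma_a\ne\gamma_{a'}$, we can fix $K$ large and $\varepsilon_0$ small so that no output is $\varepsilon_0$-accurate for both $f_a$ and $f^\omega$. Run an algorithm with at most $T$ evaluations on both functions, using the same random seed and an independent uniform $\omega$. Both runs succeed with probability at least $1/3$, and in that event their outputs differ.

The two functions have the same value and gradient at $x$ unless $|s\cdot\omega|>\sqrt n|s|/2$. The queries of the run on $f_a$ are independent of $\omega$. By Hoeffding's inequality, each satisfies this condition with probability at most $2e^{-n/8}$. Hence $2Te^{-n/8}\ge1/3$, where $n=d/K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard} part (3)]
For a $3$-regular graph on $n$ vertices, let $\unc$ be the smallest number of uncut edges over all cuts. There is a constant $\delta>0$ such that estimating $\unc$ to within $\delta n$ is NP-hard \cite{BK}. We choose positive rational constants $\eta,\beta,K,\lambda$ in this order, with $K$ a perfect square. None of them depends on the graph. In Steps 1--4, the constant $C$ does not depend on $K$, $\lambda$ or the graph.

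\textbf{Step 1: a cut function.} Choose $\eta$ so that the variable $G$ defining $\nu_{a,\omega}$ satisfies $\mathbb P(|G|\le2\eta)\le\delta/6$. Define
\[
\phi(t)=1-\tfrac12(t/\eta+2)_+^2+(t/\eta+1)_+^2-(t/\eta-1)_+^2+\tfrac12(t/\eta-2)_+^2.
\]
This function is even, Lipschitz and nondecreasing in $|t|$. It satisfies $\phi(0)=0$ and $\phi(t)=1$ for $|t|\ge2\eta$. Summing over the edges $\{j,k\}$ with $j<k$, set
\[
w(s)=\sum_{\{j,k\}}\big[1+\phi(s_j+s_k)-\phi(s_j)\big].
\]
Every summand is nonnegative, and it is at least $1$ if $s_js_k\ge0$. Hence $w\ge\unc$ everywhere. Let $\omega$ be an optimal cut. Then $w(G\omega)\le\unc+\frac{3n}2(1-\phi(G))$. Under $\nu_{a,\omega}$ we have $\E|s_j-\omega_jG|\le K^{-1/2}$, so
\begin{equation}\label{eq:w}
\E_{\nu_{a,\omega}}w(s)\le\unc+\frac{\delta n}4+\frac{Cn}{\sqrt K}.
\end{equation}

\textbf{Step 2: the Lasso potential.} Use $-t_+^2=(-t)_+^2-t^2$, and split each term of $\phi$ with coefficient $\pm1$ into two halves. This gives
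\[
w(s)=w_0(s)+\frac12\sum_{r=1}^{18n}\big(t_r(s)\big)_+^2.
\]
Here $w_0$ is a sum of fixed quadratic polynomials over the edges. Each $t_r$ has the form $\pm((s_j+s_k)/\eta+i)$ or $\pm(s_j/\eta+i)$ with an integer $|i|\le2$. Each $s_j$ occurs in at most $36$ of the $t_r$. For $(x,z)\in\R^{nK}\times\R^{18n}$, so that $d=(K+18)n$, define
\[
V(x,z)=f_a(x)+\beta^2Kw_0(s)+\sum_r\Big[\frac12\big(z_r+\beta\sqrt K\,t_r(s)\big)^2+2\lambda(z_r)_-\Big]+2\lambda\sum_\ell(x_\ell+\lambda)_-.
\]
Since $2\lambda t_-=\lambda|t|-\lambda t$, this is a Lasso potential in the variables $(x+\lambda\mathbf 1,z)$, up to a constant.

The Hessian $Q$ of its quadratic part differs from $\operatorname{diag}(\nabla^2f_a,I)$ in operator norm by at most a universal multiple of $\beta/\eta+\beta^2/\eta^2$. Fix $\beta\le1$ so small that $mI\preceq Q\preceq LI$ and $72\beta^2/\eta^2\le a/4$. The nonsmooth terms are minimized at the origin, so $V$ has a subgradient $p$ there with $|p|^2\le CnK$. By Proposition \ref{prop:dual}(4), every minimizer $\rho$ of $\cF_\theta$ satisfies
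\begin{equation}\label{eq:mom2}
\E_\rho\big(|x|^2+|z|^2\big)\le CnK.
\end{equation}

\textbf{Step 3: a lower bound for $F$.} For every $t\in\R$,
\[
\min_{z\in\R}\Big\{\frac12(z+t)^2+2\lambda z_-\Big\}=\frac12t_+^2-\frac12(t-2\lambda)_+^2.
\]
Put $B=\eta\lambda/(\beta\sqrt K)-\eta$, which is positive for large $\lambda$. If $t_r$ belongs to the edge $\{j,k\}$, then $|t_r|\le2+2\max\{|s_j|,|s_k|\}/\eta$. Using Jensen's inequality in each block, we get
\[
\frac12\sum_r\big(\beta\sqrt K\,t_r-2\lambda\big)_+^2\le\frac{72\beta^2K}{\eta^2}\sum_j(|s_j|-B)_+^2\le\frac a4\sum_\ell(|x_\ell|-B)_+^2.
\]
Consequently,
\[
V(x,z)\ge f_a(x)+\beta^2K\unc-\frac a4\sum_\ell(|x_\ell|-B)_+^2.
\]
Let $\rho$ be a minimizer. For each coordinate of $x$, the Donsker--Varadhan inequality gives
\[
\frac a4\E_\rho(|x_\ell|-B)_+^2\le\theta\KL(\rho_\ell\|\gamma_a)+\theta\log\int e^{a(|t|-B)_+^2/(4\theta)}\,d\gamma_a(t).
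\]
By dominated convergence, the last term is at most $1/K$ once $\lambda$ is large enough in terms of $K$.

Write $\rho_x$ and $\rho_{z_r}$ for the laws of $x$ and $z_r$. Since $\cH(\rho)\ge\cH(\rho_x)+\sum_r\cH(\rho_{z_r})$, the $z$ variables contribute at least $\sum_r\cH(\rho_{z_r})$ to the entropy terms of $\cF_\theta$. Comparison with $\mathcal N(0,K)$ and \eqref{eq:mom2} show that this sum is at least $-Cn\log K$. Now apply Lemma \ref{lem:cond} to $\rho_x$. The relative entropies cancel, leaving
\begin{equation}\label{eq:low}
F\ge nKc_a+\beta^2K\unc-Cn\log K.
\end{equation}

\textbf{Step 4: an upper bound for $F$.} Let $x\sim\nu_{a,\omega}$ for an optimal cut $\omega$. Set $z_r=\beta\sqrt K(t_r)_-+U_r/K$, where the $U_r$ are independent uniform variables on $[0,1]$. Then $z_r\ge0$, and
\[
\E\,\tfrac12\big(z_r+\beta\sqrt K\,t_r\big)^2\le\tfrac12\beta^2K\,\E(t_r)_+^2+C.
\]
Given $x$, the vector $z$ is uniform on a cube of side $1/K$. So it adds at most $18n\log K$ to the entropy terms. For large $\lambda$, we also have $2\lambda\E(x_\ell+\lambda)_-\le1/K$. Lemma \ref{lem:cond} and \eqref{eq:w} give
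\[
F\le nKc_a+\beta^2K\Big(\unc+\frac{\delta n}4+\frac{Cn}{\sqrt K}\Big)+Cn\log K.
\]
Fix $K$ large, and then fix $\lambda$ large. Together with \eqref{eq:low}, this yields
\[
\Big|\frac{F-nKc_a}{\beta^2K}-\unc\Big|\le\frac{\delta n}2.
\]
Hence there is a constant $c_0>0$ such that estimating $F$ to within $c_0d$ is NP-hard.

\textbf{Step 5: recovering $F$ from marginals.} Write $y=(x,z)$ and $V_\tau=V+\frac\tau2|y|^2$ for $\tau\ge0$. This is again a translated Lasso potential, and $(L+\tau)/(m+\tau)\le\kappa$. Let $F(\tau)$ be its minimum free energy. Let $S(\tau)$ be the value of $\E|y|^2$ at a minimizer, which depends only on the marginals. Testing each minimizer in the other functional gives, for $\tau<\tau'$,
\[
\tfrac12(\tau'-\tau)S(\tau')\le F(\tau')-F(\tau)\le\tfrac12(\tau'-\tau)S(\tau).
\]
So $S$ is nonincreasing, and $S(0)\le Cd$ by \eqref{eq:mom2}. A Riemann sum of $S/2$ on $[0,T]$ with mesh $\Delta$ therefore approximates $F(T)-F(0)$ to within $C\Delta d$.

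Let $\tilde V$ be $V_T$ with the term $\frac12y^TQy$ replaced by $\frac m2|y|^2$. This potential is separable. By Proposition \ref{prop:dual}(1), its minimum free energy is $\tilde F=-\log\int e^{-\tilde V}$, which can be computed from $d$ one-dimensional integrals. Since $0\le V_T-\tilde V\le\frac L2|y|^2$, Proposition \ref{prop:dual}(4) applied to $\tilde V$ gives $0\le F(T)-\tilde F\le Cd/T$ for $T\ge1$.

Finally, marginals of accuracy $\varepsilon_0\le1$ determine $\sqrt{S(\tau)}$ to within $\varepsilon_0\sqrt{d/m}$, and hence $S(\tau)$ to within $C\varepsilon_0d$. Thus $T/\Delta$ calls to an algorithm for the marginals determine $F=F(0)$ to within
\[
Cd\,\big(1/T+\Delta+T\varepsilon_0\big).
\]
Choose the constants $T$, $\Delta$ and $\varepsilon_0$ so that this is less than $c_0d/2$. Repeating each call and taking the median estimate of $S(\tau)$ makes the total failure probability less than $1/3$. All instances used have bounded rational data and a bounded number of nonzero entries per row. A randomized polynomial-time algorithm for the marginals would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
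\end{proof}

\end{document}
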